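# Online Linear Programs With Switching Costs and Look-Ahead: A Classification by Sign Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization (OCO) with weighted $\ell_1$ switching costs, where the input of each slot is a linear program whose constraints must be met exactly. Let $N$ be the number of decision variables, $T$ the horizon, $K$ the look-ahead window size, and $r$ the coefficient ratio between switching and service costs. Let $H=\lceil\min\{T,r\}/(K+1)\rceil$. We determine which sign patterns of the inequalities allow a competitive ratio of $(NH)^{o(1)}$. Given $H$, a deterministic algorithm attains it if every inequality has at most one negative coefficient, or every inequality has at most one positive coefficient, or every inequality has at most two variables. Every other downward-closed family of patterns that allows variable bounds forces a ratio of $\Omega(\sqrt{\min\{N,H\}})$. Some dependence on $H$ is necessary: when $H$ is unbounded, one negative coefficient per inequality already forces a ratio of $\Omega(N)$.**

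***Index Terms*—Competitive analysis, Horn inequalities, look-ahead, online convex optimization, switching costs.**

## I. Introduction

In OCO with switching costs, a decision maker follows a changing feasible set and pays both for its decisions and for changing them. For general convex inputs with $N$ variables, the best competitive ratio is $\Theta(N)$ [2], [3], [4]. Covering constraints with linear service costs are much easier. The regularization method [5] is $O(\log N)$-competitive for them. Shi, Lin and Jiao [1] combined it with Averaging Fixed Horizon Control (AFHC) [6] to obtain a ratio of $1+O(\log N\cdot\min\{1,r/(K+1)\})$. They left open convex service costs and upper bounds on sums of variables.

Many network problems need more than covering. In wireless power control, the power of link $j$ must satisfy $x_j\ge\sum_{i\ne j}a_{ji}(t)x_i+b_j(t)$, where the gains $a_{ji}(t)\ge0$ change over time. In a multi-tier service, the load of a node is at most a weighted sum of the resources behind it. These constraints mix signs, and they can form long chains and cycles.

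Existing logarithmic ratios apply to special structures. These include covering and precedence constraints [5] and allocation on a weighted star [7]. Mixed packing and covering can be handled if the packing constraints may be violated, and have an $\Omega(\sqrt N)$ lower bound otherwise [8]. We therefore ask: *which kinds of constraints can be followed exactly, with a small competitive ratio, when look-ahead is short?* We answer this question for piecewise-linear inputs classified by their sign patterns. Throughout, $H=\lceil\min\{T,r\}/(K+1)\rceil$.

Our main contribution is an algorithm, Recursive Restarts with Look-Ahead (RRL), for *Horn* inequalities. These have the form $\langle a,x\rangle\ge b$, where $a$ has at most one negative entry. Given $H$, RRL has competitive ratio

$$O\big(\log^2(2NH)\big)\cdot\exp\Big(O\big(\sqrt{\log H\cdot\log\log(4NH)}\big)\Big).\tag{1}$$

The feasible sets may change arbitrarily between slots. The bound does not depend on the number of inequalities or, for a given $H$, on their coefficients. It also holds for inequalities with at most one positive entry, and for inequalities with at most two variables. *To our knowledge, no ratio subpolynomial in $NH$ has been published for general Horn inequalities.*

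Our second contribution is a pair of lower bounds. The first shows that these three classes are the only ones, among downward-closed pattern families that allow variable bounds. The second shows that the ratio for Horn inequalities is $\Omega(N)$ when $H$ is unbounded. Thus the $O(\log N)$ ceiling that covering enjoys as $r\to\infty$ does not extend to them. For covering itself, the bounds of [1] and [5] remain better than (1).

The main tool is a predictor that proposes a starting point for each block of slots *before* seeing the block. Over $M$ blocks it loses only a factor $O(\log^2(2NM))$, if its own movement is not charged. A recursion then controls that movement.

Several ingredients come from earlier work. Horn systems are closed under coordinatewise maxima, a classical source of tractability [9], and our three classes parallel three of Schaefer's [10]. Lemma 1 adapts the extreme-point argument for Leontief systems [11]. The predictor uses exponential wealth in the spirit of coin betting [12], and an entropy that grows under averaging, as in cut-matching games [13].

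## II. Problem Formulation

### A. Linear Inputs With Switching Costs

At each time $t=1,\dots,T$, the decision is a vector $x(t)\in\mathbb R^N$, with $x(0)=0$. The input of slot $t$ is a finite list of *rows* $\langle a,(x,z)\rangle\ge b$. Here $z$ collects any auxiliary variables that are local to the slot. A *hard* row must hold. A *soft* row incurs the penalty $[b-\langle a,(x,z)\rangle]^+$.

The service cost $\mathrm{svc}_t(x)$ is the least total penalty over all $z$ that satisfy the hard rows, and is $+\infty$ if there is no such $z$. We assume that it is finite for some $x$. Soft rows with at most one variable already express every separable sum of nonnegative, convex, piecewise-linear costs. The total cost is

$$\sum_{t=1}^T\Big(\mathrm{svc}_t(x(t))+\sum_{i=1}^N w_i|x_i(t)-x_i(t-1)|\Big),\qquad w_i>0.$$

Rescaling variables preserves signs, so we take $w_i=1$ and write $\|\cdot\|$ for the $\ell_1$ norm. For nonnegative decisions, charging only increases, as in [1], changes competitive ratios by a factor of at most 2.

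### B. Look-Ahead Model and Performance Metric

At time $t$, the algorithm knows the inputs up to time $t+K$, where $K\ge0$. Its competitive ratio is the worst-case ratio of its expected cost to the optimal offline cost $\mathrm{OPT}$.

The *coefficient ratio* is at most $r$ if $\mathrm{svc}_t(x)\ge\|x\|/r$ for all $t$ and $x$. In the model of [1], this holds with $r=\max_{i,t}w_i/c_i(t)$, where the $c_i(t)$ are the service-cost coefficients. We allow $r=\infty$, which imposes no condition. The algorithm knows the *effective horizon* $H=\lceil\min\{T,r\}/(K+1)\rceil$.

We divide time into *episodes* of $K+1$ slots. An episode is entirely visible at its first slot.

### C. Sign Patterns

A row has *pattern* $(p,q)$ if $a$ has $p$ positive and $q$ negative entries. A *family* $\mathcal P$ is a set of patterns that contains $(1,0)$ and $(0,1)$ and is closed under decreasing $p$ or $q$. A $\mathcal P$-input uses only rows, hard or soft, with patterns in $\mathcal P$. We call $\mathcal P$ *tame* if one of the following conditions holds for all of its patterns.

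1. **Horn: $q\le1$.** This includes covering, capacity and precedence constraints, and $x_j\le\sum_i a_ix_i+b$ with $a_i\ge0$.
2. **Dual Horn: $p\le1$.** This includes packing constraints, nested capacities and power control.
3. **Two-variable: $p+q\le2$.**

## III. Two Lower Bounds

The first bound adapts the Hadamard construction of [14].

**Theorem 1:** If $\mathcal P$ is not tame, every randomized online algorithm has competitive ratio at least $\frac16\sqrt{\min\{N,H\}}$ on $\mathcal P$-inputs with $N$ decision variables, horizon $T$ and coefficient ratio at most $r$.

*Proof:* **Expressing arbitrary rows.** The family contains $(0,2)$, $(2,0)$ and a pattern with three variables. The first two enforce $z'=-z$. With these negations, the third expresses every inequality in three variables. Introducing partial sums as local variables then expresses every hard row.

**Lower bound instance.** The claim is trivial if $\min\{N,H\}=1$. Otherwise, let $n$ be the largest power of two with $2n\le N$ and $n(K+1)\le\min\{T,r\}$. Then $n\ge\min\{N,H\}/4$.

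Take orthogonal vectors $h^1,\dots,h^n\in\{\pm1\}^n$ and independent uniform signs $\sigma_i$. Every slot requires $x\ge0$ and charges $\|x\|/r$. Let $x',x''\in\mathbb R^n$ be two disjoint groups of variables. Episode $i\le n$ also requires $\sigma_i\langle h^i,x'-x''\rangle\ge1$.

**Offline cost.** The vector $\frac1n\sum_i\sigma_ih^i$ has Euclidean norm 1, so its $\ell_1$ norm is at most $\sqrt n$. Hold its positive and negative parts in $x'$ and $x''$ for $n$ episodes, and then return to zero. This is feasible and costs at most $3\sqrt n$.

**Online cost.** Let $(x',x'')$ be the decision in the first slot of episode $i-1$, or zero if $i=1$. It is independent of $\sigma_i$. Reaching the constraint of episode $i$ costs at least $1-\sigma_i\langle h^i,x'-x''\rangle$, which has expectation 1. Hence the expected total cost is at least $n$, and the ratio is at least $\sqrt n/3$. ∎

The second bound uses the following result of Bubeck, Coester and Rabani [15, Sec. 3.6], restated in [4, Lemmas 2 and 3]. In *set chasing*, a server in a metric space must move to a point of each requested set.

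> There is $c_0>0$ such that, for every $k\ge2$, there are a metric space, a starting point, a number $\Delta>0$ and a distribution over finite sequences of requests of at most $k$ points with the following properties. Every sequence has offline cost $\Delta$. Every randomized online algorithm has expected cost at least $c_0k^2\Delta$.

Christianson [4] derived a linear lower bound for general convex sets from this result, by reusing coordinates over time. We use the same idea with a different encoding, which needs only Horn rows.

**Theorem 2:** Fix $K\ge0$ and $N\ge4$. If $T$ and $r$ are unrestricted, every randomized online algorithm has competitive ratio at least $c_0\lfloor N/2\rfloor/8$ on Horn inputs. This holds with nonnegative decisions and linear service costs.

*Proof:* **Lower bound instance.** Let $k=\lfloor N/2\rfloor$. Build a tree rooted at the starting point. Layer $t$ has one node for each point of request $t$. Each node is joined to its predecessor on a cheapest offline route to it, by an edge whose length is their distance plus $2^{-t}\Delta$. Tree distances dominate the metric, and some node of the last layer has depth at most $2\Delta$.

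Let $\mathcal T_t$ be the union of the paths from the root to layer $t$. Cut it at the root and at its branching nodes into *segments*. There are fewer than $2k$ segments, and at most $k$ lie on any root-to-leaf path. Each segment $I$ uses one decision variable $x_I$. Put $p_I=x_I/\mathrm{len}(I)$. For a collection of segments, the *flow rows* are

$$x\ge0,\qquad\sum_{I\text{ at the root}}p_I\ge1,\qquad p_I\le\sum_{I'\text{ child of }I}p_{I'}\quad\text{if }I\text{ has children in the collection}.$$

These rows are Horn. Request $t$ produces two slots.

- The first slot, omitted for $t=1$, imposes the flow rows on those segments of $\mathcal T_{t-1}$ that survive in $\mathcal T_t$. They keep their variables.
- The second slot imposes the flow rows on the segments of $\mathcal T_t$. Each such segment $I$ is a concatenation of old segments $I_1,\dots,I_m$, listed from the top, possibly followed by one new edge $e$. It inherits the variable of $I_1$, or takes a free variable if $m=0$. The new edge contributes service cost $\mathrm{len}(e)p_I$.

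We repeat each slot for a whole episode, charge service only in its first copy, and read the algorithm's decision there. These decisions do not depend on later requests.

**Offline cost.** Set $p_I=1$ along the path of length at most $2\Delta$, and set all other variables to zero. An edge $e$ of this path costs at most $2\,\mathrm{len}(e)$ when it appears, and the same whenever its variable changes. Such a change decreases the number of segments above $e$. This number starts below $k$ and never increases. Hence $\mathrm{OPT}\le4k\Delta$.

**Online cost.** In each slot, let $p(e)=p_I$ for edges $e$ in a segment $I$ of that slot, and $p(e)=0$ for other edges. We claim that the total length-weighted increase of $p$ is at most the online cost.

In a first slot, the increase is at most the switching cost. In a second slot, the service cost pays for new edges. For old edges, the preceding slot forced $p_{I_1}\le\dots\le p_{I_m}$. So there is no increase if $p_I\le p_{I_1}$. Otherwise the increase is at most $\mathrm{len}(I)p_I-\mathrm{len}(I_1)p_{I_1}$, which is the movement of the inherited variable. This proves the claim. Since $p\ge0$ starts at zero, its total weighted variation is at most twice the online cost.

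After request $t$, let $\nu_t$ assign to each node its inflow minus its outflow under $p$, with inflow 1 at the root. This signed measure has total mass 1 and is positive only on layer $t$. Let $W$ be the transportation norm of the tree. Then $W(\nu_t-\nu_{t-1})$ equals the length-weighted change of $p$.

We construct distributions $q_t$ on layer $t$, starting with $q_0=\nu_0$ at the root. Take an optimal transport from $(q_{t-1}-\nu_t)^+$ to $(q_{t-1}-\nu_t)^-$. Its source dominates $q_{t-1}$, and its target lies on layer $t$. Execute only the part that moves $q_{t-1}$, and call the result $q_t$. Then

$$W(q_t-q_{t-1})+W(q_t-\nu_t)\le W(q_{t-1}-\nu_t)\le W(q_{t-1}-\nu_{t-1})+W(\nu_t-\nu_{t-1}).$$

By telescoping, the $q_t$ define a randomized set-chasing algorithm whose cost is at most twice the online cost. The expected online cost is therefore at least $c_0k^2\Delta/2$. Dividing by $4k\Delta$ completes the proof. ∎

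## IV. Recursive Restarts With Look-Ahead (RRL)

In this section and the next, all rows are Horn. For a block $B$ of consecutive slots, the *restart cost* $c_B(u)$ is the optimal offline cost of $B$ when the previous decision is $u$. It is finite, nonnegative and 1-Lipschitz.

### A. Certificates

**Lemma 1:** For every block $B$ and point $\hat u$, there is an affine map $v(u)=b-Gu$ from $\mathbb R^N$ to $\mathbb R^N$ such that

$$\sum_jv_j(\hat u)=c_B(\hat u),\qquad\sum_j[v_j(u)]^+\le c_B(u)\quad\text{for all }u.\tag{2}$$

Moreover, $G=A-\mathrm{diag}(\lambda)$, where $A\ge0$ has column sums at most 1 and $\lambda\in[0,1]^N$.

We call $v$ a *certificate at $\hat u$*. Appendix A constructs it from an optimal dual solution.

### B. The Predictor

The predictor runs for $M$ rounds. In round $m$ it outputs $\hat u_m$, and then it observes the restart cost $c_m$ of a block. By translation, assume that its starting point is $u_0=0$. Its benchmark is the nondecreasing sequence

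$$J_m=\min_{u_1,\dots,u_m}\sum_{s=1}^m\big(c_s(u_s)+\|u_s-u_{s-1}\|\big),\qquad J_0=0.$$

We first define a version $\mathrm{PRED}(D)$ that takes a scale $D>0$. Put

$$n=NM,\quad\ell=30+2\ln n,\quad\eta=\frac{10^{-7}}{\ell^2},\quad\delta=\frac1{100n},\quad\varphi(\rho)=\rho\Big(1+\frac{\ln\rho}{2\ell}\Big).$$

The predictor keeps a base point $y_m$, with $y_1=0$, and a set of *probes*. Round $s$ creates a probe $k=(i,s)$ for each coordinate $i$, with vector $f^k_s=e_i$ and score $\xi^k_s=0$. The vector tracks the later effect of a unit move by the benchmark in coordinate $i$ at round $s$.

For the probes present in round $m$ and for $\sigma=\pm1$, define

$$\omega_m=\sum_kf^k_m,\qquad F^k_m=f^k_m+\delta\omega_m,\qquad h^k_{m,i}=\omega_{m,i}\,\varphi\big(F^k_{m,i}/\omega_{m,i}\big),$$

$$\Phi^{k,\sigma}_m=\exp\Big(\ell\big(\|h^k_m\|+10\sigma\eta\xi^k_m-2-mN\delta\big)\Big).$$

The prediction is

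$$\hat u_m=y_m+\frac{D\ell\eta}{n}\sum_{k,\sigma}\Phi^{k,\sigma}_m\,\big(h^k_m+10\sigma f^k_m\big).\tag{3}$$

After observing $c_m$, take a certificate $v_m(u)=b_m-G_mu$ at $\hat u_m$, using any fixed rule. Let $g_m=G_m^{\mathsf T}\mathbf 1$, so that $\|g_m\|_\infty\le1$. For each $j$, let

$$P_j=(A_m\omega_m)_j,\quad Q_j=\lambda_{m,j}\,\omega_{m,j},\quad\tau_j=\frac{P_j-Q_j}{P_j+Q_j},\quad\kappa_j=1-\frac{\tau_j}{100\ell},$$

with $\tau_j=0$ if $P_j=Q_j=0$. With $\Gamma_m=\mathrm{diag}(\kappa)$, update

$$y_{m+1}=y_m-\eta\Gamma_mv_m(y_m),\qquad f^k_{m+1}=(I+\eta\Gamma_mG_m)f^k_m,\qquad\xi^k_{m+1}=\xi^k_m+\langle g_m,f^k_m\rangle.\tag{4}$$

The same formulas define the quantities of round $M+1$, which are used only in the analysis.

By Lemma 1, the matrix $I+\eta\Gamma_mG_m$ is nonnegative. Hence $f^k_m\ge0$ and $\omega_m\ge\mathbf1$, and every argument of $\varphi$ lies in $[\delta,1+\delta]$. On that interval,

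$$\rho/2\le\varphi(\rho)\le1.1\rho,\qquad|\varphi'(\rho)|\le2,\qquad\varphi''(\rho)=1/(2\ell\rho).\tag{5}$$

Finally, the predictor $\mathrm{PRED}$ removes the scale. In round $m$ it outputs $0$ if $J_{m-1}=0$. Otherwise, it takes the least $D\ge J_{m-1}$ of the form $2^a$ with $a\in\mathbb Z$. It replays $\mathrm{PRED}(D)$ on the past rounds and outputs that version's $m$-th prediction.

### C. The Algorithm

Let $\Lambda=1.2\cdot10^8\,(30+2\ln(2NH))^2$. If $H\ge2$, set $d=\lceil\sqrt{\ln H/\ln\Lambda}\,\rceil$ and $M=\lceil H^{1/d}\rceil$. If $H=1$, set $d=0$ and $M=1$.

**Algorithm 1 (RRL).** Divide time into *epochs* of $M^d$ episodes, padding the last epoch with empty slots. For each epoch $B$, call $\mathrm{SERVE}(B,0)$, where $\mathrm{SERVE}(B,u)$ acts as follows.

1. If $B$ is one episode, play an optimal offline plan for $B$ from the point $u$.
2. Otherwise, split $B$ into equal consecutive blocks $B_1,\dots,B_M$ and start a new copy of $\mathrm{PRED}$ at $u$.
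3. For $m=1,\dots,M$, obtain $\hat u_m$, call $\mathrm{SERVE}(B_m,\hat u_m)$, and then reveal $c_{B_m}$ to the predictor.

Only Step 1 uses future inputs, and these lie within the look-ahead window. All decisions come from Step 1, so every hard row holds exactly.

## V. Competitive Analysis

**Theorem 3:** On Horn inputs with effective horizon $H$, the competitive ratio of RRL is at most

$$24\Lambda\exp\big(2\sqrt{\ln H\cdot\ln\Lambda}\big).\tag{6}$$

This gives (1). For every $\gamma>0$, the bound is at most $24\Lambda^{1+1/\gamma}H^\gamma$. We have not optimized the constants. The proof analyzes one round, then the predictor, and then the recursion.

**Step 1 (One round).** The following lemma bounds the growth of each $\Phi$ by a linear function of $g_m$, with no second-order error.

**Lemma 2:** If $\|F^k_m\|\le7$, then for $\sigma=\pm1$,

$$\Phi^{k,\sigma}_{m+1}\le\Phi^{k,\sigma}_m\big(1+\ell\eta\langle g_m,h^k_m+10\sigma f^k_m\rangle\big).$$

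Two effects absorb the error. The update (4) averages the ratios $F_i/\omega_i$, which gains from the convexity of $\varphi$. The factors $\kappa_j$ also slow down the rows that expand $\omega$ and speed up those that contract it. Appendix B gives the proof.

**Step 2 (The predictor with a known scale).**

**Lemma 3:** If $0\le m\le M$ and $J_m\le D$, then $\mathrm{PRED}(D)$ satisfies

$$\sum_{s\le m}c_s(\hat u_s)\le\frac D{2\eta},\qquad\|\hat u_{m+1}\|\le85\ell D.$$

*Proof:* We use induction on $m$, and prove in addition that in round $m+1$,

$$\|F^k\|\le7\text{ and }\eta|\xi^k|\le0.31\text{ for all probes},\qquad\Phi^{k,\sigma}\le1\text{ for new probes}.\tag{7}$$

For $m=0$, we have $\|F^k_1\|\le1.01$, $\xi^k_1=0$ and $y_1=0$, so all claims follow from (3) and (5). Let $m\ge1$. Since $J_s\le D$ for $s<m$, (7) holds in rounds $1,\dots,m$. A score changes by at most 7 in round $m$, so $\eta|\xi^k_{m+1}|\le1/3$.

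Let $u_1,\dots,u_m$ attain $J_m$, and put $u_{m+1}=u_m$. Define

$$\zeta_1=u_1,\qquad\zeta_{s+1}=u_{s+1}-u_s+\eta\Gamma_sv_s(u_s).$$

By (4), $u_{s+1}-y_{s+1}=(I+\eta\Gamma_sG_s)(u_s-y_s)+\zeta_{s+1}$. Therefore

$$u_s-y_s=\sum_{s'\le s}\sum_i\zeta_{s',i}\,f_s^{(i,s')}.\tag{8}$$

Let $Z=\sum_{s\le m}\|u_s-u_{s-1}\|$. Let $V^+$ and $V^-$ be the sums of the positive and negative parts of $v_{s,j}(u_s)$, over all $j$ and $s\le m$. By (2), $Z+V^+\le D$. Since $\kappa_j\le3/2$,

$$\sum_{s\le m+1}\|\zeta_s\|\le Z+\tfrac32\eta(V^++V^-).\tag{9}$$

We have $\mathbf1^{\mathsf T}v_s(y_s)=\mathbf1^{\mathsf T}v_s(u_s)+\langle g_s,u_s-y_s\rangle$. Summing over $s$ and using (8) and (9) gives

$$\begin{aligned}\sum_{s\le m}\mathbf1^{\mathsf T}v_s(y_s)&=V^+-V^-+\sum_{s\le m}\sum_i\zeta_{s,i}\,\xi^{(i,s)}_{m+1}\\&\le\frac32V^+-\frac12V^-+\frac Z{3\eta}\ \le\ \frac D{3\eta}-\frac{V^-}2.\end{aligned}$$

Let $\Omega$ be $D/n$ times the sum of $\Phi^{k,\sigma}_{m+1}$ over both signs and all probes created by round $m$. There are at most $2n$ terms, and each was at most 1 when created. Thus Lemma 2 and (3) give

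$$\Omega\le2D+\sum_{s\le m}\langle g_s,\hat u_s-y_s\rangle.$$

By (2), $c_s(\hat u_s)=\mathbf1^{\mathsf T}v_s(y_s)-\langle g_s,\hat u_s-y_s\rangle$. Combining these relations yields

$$\sum_{s\le m}c_s(\hat u_s)+\frac{V^-}2+\Omega\le\frac D{3\eta}+2D\le\frac D{2\eta}.\tag{10}$$

All three terms on the left are nonnegative. This proves the first claim.

Next we verify (7). By (10) and $\ell^2\le900n$, every old probe has $\Phi^{k,\pm}_{m+1}\le n/(2\eta)\le e^\ell$. Hence

$$\|h^k_{m+1}\|+10\eta|\xi^k_{m+1}|\le3+(m+1)N\delta\le3.02.$$

Together with (5), this proves (7) for old probes. It also gives $\|\omega_{m+1}\|\le8n$. So a new probe has $\|F\|\le1.08$, $\|h\|\le2$ and $\Phi\le1$, which completes (7).

Finally, (10) gives $V^-\le D/\eta$, so (9) is at most $2.5D$. By (8), $\|y_{m+1}\|\le D+7\cdot2.5D\le\ell D$. The sum in (3) contributes at most $84\ell\eta(\Omega+2D)\le84\ell D$, because $\|h+10\sigma f\|\le12\|F\|\le84$. This proves the second claim. ∎

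**Step 3 (The predictor with an unknown scale).**

**Lemma 4:** Let $L=3/\eta=O(\log^2(2NM))$. Then $\mathrm{PRED}$ satisfies

$$\sum_{m\le M}c_m(\hat u_m)\le LJ_M,\qquad\max_{m\le M}\|\hat u_m-u_0\|\le LJ_M.$$

*Proof:* Each scale used is less than $2J_M$, so the distinct scales sum to at most $4J_M$. Lemma 3 gives $\|\hat u_m\|\le170\ell J_M\le LJ_M$.

Group the rounds by their scale, assigning scale $0$ when $J_{m-1}=0$. In the group with scale $D$, all rounds except possibly the last have $J_m\le D$. By Lemma 3, these rounds cost at most $D/(2\eta)$ in total. This also holds for $D=0$, because the Lipschitz property gives $c_m(0)\le J_m$.

The last round $m$ of a group costs at most $c_m(0)+\|\hat u_m\|\le J_m+85\ell D$. Here $J_m$ is at most the next scale, or equals $J_M$. The total is therefore at most $(2/\eta+340\ell+5)J_M\le LJ_M$. ∎

*Proof of Theorem 3:* Let $C(B,u)$ be the cost of $\mathrm{SERVE}(B,u)$, measured as if the previous decision were $u$. We find constants $a_i$ such that $C(B,u)\le a_ic_B(u)$ for blocks of $M^i$ episodes. Clearly $a_0=1$ works.

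Consider a larger block. Take an optimal plan for $B$ from $u$, and let $u_m$ be its position just before $B_m$. Both $\sum_mc_{B_m}(u_m)$ and $\sum_m\|u_m-u_{m-1}\|$ are at most $c_B(u)$. Hence $J_M\le2c_B(u)$.

The last decision in $B_m$ is within distance $C(B_m,\hat u_m)$ of $\hat u_m$. The triangle inequality and Lemma 4 therefore give

$$C(B,u)\le2\sum_mC(B_m,\hat u_m)+2M\max_m\|\hat u_m-u\|\le4L(a_{i-1}+M)\,c_B(u).$$

With $a_i=4L(a_{i-1}+M)$, we have $a_i+2M\le4L(a_{i-1}+2M)$. Also $4L\le\Lambda$, because $M\le H$. By the choice of $d$ and $M$,

$$a_d\le3M\Lambda^d\le6\Lambda\exp\big(2\sqrt{\ln H\cdot\ln\Lambda}\big).$$

Joining the epochs in the same way gives

$$\mathrm{Cost}^{\mathrm{RRL}}\le2a_d\sum_{\text{epochs }B}c_B(0).\tag{11}$$

It remains to prove that, for inputs with any sign patterns,

$$\sum_{\text{epochs }B}c_B(0)\le2\,\mathrm{OPT}.\tag{12}$$

This is immediate if there is only one epoch. Otherwise, every full epoch has at least $r$ slots. Let $x^*$ be an optimal solution, and let $t_0$ be the last slot of an epoch other than the final one. For each slot $t$ of that epoch, $\|x^*(t_0)\|$ is at most $r\cdot\mathrm{svc}_t(x^*(t))$ plus the switching cost of $x^*$ in the epoch. Averaging over $t$ shows that $\|x^*(t_0)\|$ is at most the total cost of $x^*$ in the epoch. Restarting the next epoch from zero adds at most this amount, which proves (12). Combining (11) and (12) gives (6). ∎

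## VI. Generalization

We now extend the upper bound to all tame families.

**Theorem 4:** Let $\mathcal P$ be a family of sign patterns, as defined in Sec. II-C.

1. If $\mathcal P$ is tame, a deterministic algorithm that knows $H$ attains the ratio (6), which is $(NH)^{o(1)}$, on all $\mathcal P$-inputs.
2. Otherwise, every randomized algorithm has ratio at least $\frac16\sqrt{\min\{N,H\}}$.

*Proof:* Part 2 is Theorem 1, and the Horn case is Theorem 3. Negating all variables turns dual Horn inputs into Horn inputs.

For two-variable rows, we use the doubling transformation found in [16]. Replace each variable $x_i$, including each local variable, by two variables $x_i'$ and $x_i''$. Both $x_i'$ and $-x_i''$ stand for $x_i$. Replace each row by two rows of the same type, hard or soft, as follows.

- If $a_1a_2>0$, the row $a_1x_1+a_2x_2\ge b$ becomes $a_1x_1'-a_2x_2''\ge b$ and $-a_1x_1''+a_2x_2'\ge b$.
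- Any other row $\langle a,x\rangle\ge b$ becomes $\langle a,x'\rangle\ge b$ and $\langle a,-x''\rangle\ge b$.

All new rows are Horn. Run RRL on the doubled input and play $x=(x'-x'')/2$. Our choice of $\Lambda$ already allows $2N$ variables.

Each original row is the average of its two replacements. So $x$ is feasible and, by convexity, costs at most half as much as $(x',x'')$. Conversely, the map $x\mapsto(x,-x)$ shows that doubling increases each $c_B(0)$ by a factor of at most 2. Thus (11) holds for the original input, and (12) completes the proof. ∎

For example, suppose that $T$ and $r$ are both of order $N$. A tame family then has ratio $N^{o(1)}$ with no look-ahead at all. Every other family needs $K\ge N^{1-o(1)}$ to reach such a ratio.

## VII. Conclusion and Future Work

For online linear programs with weighted $\ell_1$ switching costs, exactly three maximal families of sign patterns admit a ratio subpolynomial in the dimension and the effective horizon. For Horn rows, the dependence on the effective horizon cannot be removed.

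We have not determined the exact ratio for Horn rows. In particular, the recursion loses a polylogarithmic factor at every level, and we do not prove a bound polylogarithmic in $NH$. Our results also concern fractional decisions only. It would be useful to know which Horn systems admit online rounding with a comparable loss.

## Appendix A: Proof of Lemma 1

Write each switching term of the block as two soft rows, both of which are Horn. Let $z$ collect all variables of the block other than the initial point $u$. Write row $e$ as $\langle a_e,u\rangle+\langle a_e',z\rangle\ge b_e$. Linear programming duality gives multipliers $\mu\ge0$, with $\mu_e\le1$ on soft rows, such that

$$\sum_e\mu_ea_e'=0,\qquad c_B(\hat u)=\sum_e\mu_e\big(b_e-\langle a_e,\hat u\rangle\big).$$

Decompose $\mu$ into extreme rays of the cone $\{\nu\ge0:\sum_e\nu_ea_e'=0\}$. Suppose that such a ray is supported on $k$ rows. Their vectors $a_e'$ have rank $k-1$, so at least $k-1$ of the $z$-variables occur in them. Each of these variables must have a negative coefficient in one of the $k$ rows, because its weighted coefficients sum to zero.

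Every row has at most one negative coefficient. Hence at most one of the $k$ rows has a negative coefficient on $u$. Assign the ray to the coordinate $j$ of that coefficient, or to $j=1$ if there is none. Let $\mu^j$ be the sum of the rays assigned to $j$, and define

$$v_j(u)=\sum_e\mu^j_e\big(b_e-\langle a_e,u\rangle\big).$$

Then $\sum_jv_j(\hat u)=c_B(\hat u)$, and $G$ is nonnegative off its diagonal.

For any $u$, take an optimal $z$ with soft penalties $\mathrm{pen}_e$. Since $\sum_e\mu^j_ea_e'=0$, we have $[v_j(u)]^+\le\sum_{e\text{ soft}}\mu^j_e\,\mathrm{pen}_e$. Summing over $j$ proves (2).

Finally, let $A_{ji}=[G_{ji}]^+$ and $\lambda_j=[-G_{jj}]^+$. By (2), $\sum_j[v_j(u)]^+\le c_B(0)+\|u\|$. Taking $u=-se_i$ with $s\to\infty$ gives $\sum_jA_{ji}\le1$. Taking $u=se_i$ gives $\lambda_i\le1$. ∎

## Appendix B: Proof of Lemma 2

Drop the indices $m$ and $k$, and use primes for round $m+1$. Put $\epsilon=1/(2\ell)$ and $\rho_i=F_i/\omega_i$. Let $\pi_{ji}=A_{ji}\omega_i/P_j$. If $P_j=0$, let $\pi_{j\cdot}$ be any probability vector.

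Fix a pair $(j,i)$, and drop the subscript $j$ from $P,Q,\tau,\kappa$. Let $S=P+Q$, $\mu=\min\{P,Q\}$ and $\Delta=|\rho_i-\rho_j|$. Let $\rho^*=\rho_i$ if $P\ge Q$, and $\rho^*=\rho_j$ otherwise. Define

$$U=\frac{\mu\Delta^2}{\rho_i+\rho_j},\qquad V=\tau^2S\rho^*,\qquad\mathcal D=\sum_{j,i}\pi_{ji}(U+V).$$

For every function $\psi$,

$$P\psi(\rho_i)-Q\psi(\rho_j)=\mu\big(\psi(\rho_i)-\psi(\rho_j)\big)+\tau S\psi(\rho^*).\tag{13}$$

Summing the left side with weights $\pi_{ji}$ gives $\sum_ig_i\,\omega_i\psi(\rho_i)$.

**The change in $\|h\|$.** By (4) and the creation of new probes,

$$(\omega_j',F_j')=(1,\delta)+\sum_i\pi_{ji}\big[(\omega_j-\eta\kappa Q)(1,\rho_j)+\eta\kappa P(1,\rho_i)\big].$$

The function $(a,b)\mapsto a\varphi(b/a)$ is convex and positively homogeneous, and hence subadditive. Both coefficients in the brackets are at least $\eta\kappa\mu$, since $\omega_j\ge Q$ and $\eta\kappa\le1/2$. Before applying subadditivity, we merge mass $\eta\kappa\mu$ from each of the two terms at the midpoint of $\rho_i$ and $\rho_j$. By (5),

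$$\mu\Big[\varphi(\rho_i)+\varphi(\rho_j)-2\varphi\Big(\frac{\rho_i+\rho_j}2\Big)\Big]\ge\frac{\epsilon U}4.$$

Let $X=P\varphi(\rho_i)-Q\varphi(\rho_j)$. Since $\varphi(\delta)\le\delta$, we obtain

$$h_j'-h_j\le\delta+\eta\sum_i\pi_{ji}\,\kappa\,(X-\epsilon U/4).\tag{14}$$

We claim that $2|\tau|\mu\Delta\le6U+V/4$. There are two cases.

- If $\Delta\ge\rho^*$, then $\rho_i+\rho_j\le3\Delta$, so $\mu\Delta\le3U$.
- Otherwise $\rho_i+\rho_j\le3\rho^*$. Since $\mu\le S/2$, we get $(\tau\mu\Delta)^2\le\frac32UV$. The claim then follows from $\sqrt{6UV}\le6U+V/4$.

By (5), (13) and the claim, $\tau X\ge V/2-2|\tau|\mu\Delta\ge V/4-6U$. Since $\kappa=1-\epsilon\tau/50\ge0.99$,

$$\kappa\Big(X-\frac{\epsilon U}4\Big)\le X-\frac{\epsilon V}{200}-\epsilon\Big(\frac\kappa4-\frac6{50}\Big)U\le X-\frac\epsilon{200}(U+V).$$

Summing (14) over $j$ gives

$$\|h'\|\le\|h\|+N\delta+\eta\langle g,h\rangle-\frac{\eta\epsilon}{200}\mathcal D.$$

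Let $Y=\langle g,h+10\sigma f\rangle$. By the definition of $\Phi$,

$$\Phi'\le\Phi\exp\big(\ell\eta Y-\eta\mathcal D/400\big).\tag{15}$$

**The second-order term.** Take $\psi(\rho)=\varphi(\rho)+10\sigma(\rho-\delta)$, so that $\omega_i\psi(\rho_i)=h_i+10\sigma f_i$. On $[\delta,1+\delta]$, this function is 12-Lipschitz and satisfies $|\psi(\rho)|\le12\rho$.

Let $R=P\rho_i+Q\rho_j$. Then $\mu(\rho_i+\rho_j)\le R$ and $S\rho^*\le2R$. By (13),

$$|P\psi(\rho_i)-Q\psi(\rho_j)|\le12\big(\sqrt{UR}+\sqrt{2VR}\big)\le12\sqrt{3R(U+V)}.$$

The bounds on $A$ and $\lambda$ give $\sum_{j,i}\pi_{ji}R\le2\|F\|\le14$. By the Cauchy–Schwarz inequality, $Y^2\le144\cdot3\cdot14\,\mathcal D=6048\,\mathcal D$. Since $\ell^2\eta=10^{-7}$, it follows that $(\ell\eta Y)^2\le\eta\mathcal D/400$.

Also $|\ell\eta Y|\le84\ell\eta\le1/2$. The lemma now follows from (15) and the inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$. ∎
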